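# A Cube-Root Law Limits Implicit Personalization in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor averaging can personalize models with no clustering step. Xu et al. (2026) gave conditions under which its stationary excess risk is below that of independent training and of the best shared parameter. These benchmarks correspond to the finest and the coarsest partition of the agents. This paper determines how large the advantage can be when every partition competes. Let $R$ be the factor by which the best partition improves on the shared parameter, and let $\kappa$ be the condition number of the local losses. We prove that no weighted undirected graph improves on the best partition by more than a factor $\max\{2,6(\kappa^2R)^{1/3}\}$. The bound holds for each individual instance, in any dimension and for any number of agents. Systems with exact data-topology compatibility attain it up to a universal constant. The exponent $1/3$ extends to nonconvex losses and to time-varying directed graphs with balanced weights. Balance is necessary, and iterate averaging changes the exponent to exactly $1/2$. Finally, for orbits with comparable sizes, separated tasks and no internal edges, we find a sharp risk floor that does not decrease as the orbits grow.

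## 1 Introduction

Agents with different tasks can cooperate in two ways. They can split into groups and train one model per group (Ghosh et al., 2020). Or they can keep their own models and average them partially with those of their neighbors (Chen et al., 2015; Wang et al., 2018; Nassif et al., 2020).

Xu et al. (2026) study the second, implicit form of personalization. When the data share the symmetries of the graph, agents in one orbit have the same stationary marginal, even if no edge joins them. Their Theorem 2 gives a sufficient condition for such a system to outperform both independent training and the best shared parameter. Neither benchmark uses any group structure, and in their four-orbit example one model per orbit does better than the decentralized system (Section 5). We therefore ask:

> *By how much can neighbor averaging outperform the best explicit clustering of the same agents?*

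The answer does not depend on the dimension or on the size of the network:

> *If the best clustering improves on a shared parameter by a large factor $R$, a graph can add a further factor of order $R^{1/3}$, and no more.*

The argument has three parts. First, a small bias forces the stationary means to vary slowly along edges. Second, a random spanning forest turns slow variation and low variance into a good partition. This gives the lower bound on the risk. Third, on a torus of orbits the pulls of opposite neighbors nearly cancel, and the bound is attained. The same estimates determine the limits of orbits without internal edges. A different rounding argument handles changing graphs and general losses.

### 1.1 Related works

**Risk of graph-based personalization.** Chen et al. (2015) and Nassif et al. (2020) analyze bias and steady-state error on a given graph. Wang et al. (2018) bound the risk through the trace of a Laplacian resolvent. Green et al. (2021) obtain dimension-dependent rates for Laplacian smoothing on neighborhood graphs. Even et al. (2022) show that the speedup from collaboration is limited by the number of agents with similar tasks. Their lower bound covers all algorithms, but it is a worst case over the instances consistent with given dissimilarities. It does not constrain a graph tuned to one instance. Our bound covers every such graph, and we know of no earlier sharp comparison of this kind with the best partition.

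**Random partitions and rounding.** We use the matrix-forest theorem of Chebotarev and Shamis (1997). The representation of Laplacian smoothing as an average over forest partitions, our Lemma 2, is due to Pilavcı et al. (2021), building on Avena and Gaudillière (2018). Lemma 3 adapts the facility-location argument of Mettu and Plaxton (2003) and Bădoiu et al. (2005) to squared distances. That averaging many partitions can lower the order of the bias is familiar from random forests (Arlot and Genuer, 2014). Our example uses the boundedness of consensus fluctuations on three-dimensional tori (Bamieh et al., 2012).

## 2 Preliminaries

**Decentralized learning.** Agent $i\in\{1,\dots,N\}$ has excess loss $\frac12\|u-w_i^\star\|_{Q_i}^2$ on $\mathbb R^m$, where $\|v\|_Q^2=v^\top Qv$ and $I\preceq Q_i\preceq\kappa I$. We call $w_i^\star$ its *task*. A communication matrix $C$ is symmetric and nonnegative with zero diagonal. Its entries may be arbitrarily large. Write $c_i=\sum_jC_{ij}$, $L=\operatorname{diag}(c_i)-C$ and $\mathsf Q=\operatorname{blkdiag}(Q_i)$.

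An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_m$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Optimization dynamics.** For $\sigma>0$ and independent standard Brownian motions $B_i$, consider

$$dw_i=\Big[-Q_i(w_i-w_i^\star)+\sum_jC_{ij}(w_j-w_i)\Big]dt+\sigma\,dB_i. \tag{1}$$

This is the model of Xu et al. (2026) with unit learning rate, identity coupling operator and common isotropic noise, as in their reference example. The stationary law is Gaussian. Its mean $x$ solves $Lx=\mathsf Q(w^\star-x)$, and its covariance is $\frac{\sigma^2}{2}(\mathsf Q+L\otimes I_m)^{-1}$. The stationary average excess risk is therefore $\mathcal E=\mathcal B+\mathcal V$, where

$$\mathcal B=\frac{\|x-w^\star\|_{\mathsf Q}^2}{2N},\qquad \mathcal V=\frac{\sigma^2}{4N}\operatorname{tr}\big[\mathsf Q(\mathsf Q+L\otimes I_m)^{-1}\big].$$

Independent training and the best shared parameter have risks

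$$\mathcal E_{\rm ind}=\frac{m\sigma^2}{4},\qquad \mathcal H_{\rm one}=\min_{u\in\mathbb R^m}\frac1{2N}\sum_i\|u-w_i^\star\|_{Q_i}^2 .$$

**Compatibility and orbits.** A system is *exactly compatible* with a permutation group $\Gamma$ if every element of $\Gamma$ preserves $C$ and the local data $(Q_i,w_i^\star)$. The mean $x$ is then constant on each $\Gamma$-orbit, since it is the unique solution of an invariant equation. Among our lower bounds, only Theorem 3 assumes compatibility.

## 3 Main results

We define the clustered benchmark and determine the largest gain over it. We then treat orbits without internal edges and more general dynamics. All proofs are in Appendix A.

### 3.1 The clustered benchmark

Given a partition $\mathcal P$ of the agents, let each part $S$ train one model with the average of its members' noisy gradients. That model has stationary covariance $\frac{\sigma^2}{2}(\sum_{i\in S}Q_i)^{-1}$, and its mean minimizes the total loss of $S$. The resulting risk is

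$$\mathcal E(\mathcal P)=\frac1{2N}\sum_{S\in\mathcal P}\min_v\sum_{i\in S}\|v-w_i^\star\|_{Q_i}^2+\frac{|\mathcal P|}{N}\,\mathcal E_{\rm ind}. \tag{2}$$

**Definition 1 (Clustered risk and gain).** Set

$$\mathcal E_{\rm cl}=\min_{\mathcal P}\mathcal E(\mathcal P),\qquad R=\frac{\mathcal H_{\rm one}}{\mathcal E_{\rm cl}},\qquad G=\frac{\mathcal E_{\rm cl}}{\mathcal E}.$$

The finest partition has risk $\mathcal E_{\rm ind}$, and the coarsest has risk $\mathcal H_{\rm one}+\mathcal E_{\rm ind}/N$. The ratio $R$ depends only on the losses and the noise. The gain $G$ also depends on the graph.

### 3.2 Gain over explicit clustering

**Theorem 1 (Cube-root law).** For all $N$, $m$, tasks, curvatures and communication matrices, the following hold.

(i) *Multiplicative gain.*
$$G\le\max\big\{2,\;6(\kappa^2R)^{1/3}\big\}.$$

(ii) *Additive gain.* If $\kappa=1$, then $\mathcal E\ge\mathcal E_{\rm cl}-\mathcal H_{\rm one}/4$. For every $N\ge2$, equality holds in some system with $\mathcal H_{\rm one}>0$.

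Thus any graph that gains more than a factor of two has risk at least $\frac16\mathcal E_{\rm cl}^{4/3}(\kappa^2\mathcal H_{\rm one})^{-1/3}$. The next theorem shows that the exponents of $R$ and $\kappa$ are both optimal, already for the kind of blown-up graph that Xu et al. use.

**Theorem 2 (Compatible systems attain the law).** Let $\kappa\ge1$, and let $\ell\ge\max\{3,\sqrt\kappa\}$ be an integer. There is an exactly compatible system with $N=2\ell^3$, $m=\lceil6\kappa\rceil$, orbits of size two and no edge inside an orbit, such that

$$\frac{\ell^2}{7}\le R\le\ell^2,\qquad G\ge\frac1{17}(\kappa^2R)^{1/3}.$$

In particular, with six parameters and identity curvatures, implicit personalization can beat every partition by an unbounded factor.

Theorem 1(i) tolerates changes to the model. For a symmetric coupling operator $H$ with $I/\kappa_H\preceq H\preceq I$, it holds with $\kappa\kappa_H$ in place of $\kappa$ (Appendix A.2). Noise covariances between $\sigma^2I$ and $\kappa_\sigma\sigma^2I$ change $\mathcal E$ and $\mathcal E_{\rm cl}$ by a factor of at most $\kappa_\sigma$, because stationary covariances are linear and monotone in them.

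### 3.3 Orbits without internal edges

Agents in one orbit agree in distribution without communicating directly. One might hope that they also average out each other's noise, so that the risk vanishes as the orbits grow. This fails when the orbits have comparable sizes and separated tasks.

**Theorem 3 (Risk floor without internal edges).** Consider an exactly compatible system with at least two orbits and no edge inside an orbit. Suppose that orbit sizes differ by a factor of at most $\Lambda$, and that tasks of different orbits are at distance at least $\Delta>0$. Set

$$\Phi=\min\Big\{\frac{\Delta^2}{\Lambda},\ \mathcal E_{\rm ind},\ \frac{(\Delta^2\mathcal E_{\rm ind})^{2/3}}{\mathcal H_{\rm one}^{1/3}}\Big\}.$$

(i) *Lower bound.* We have $\mathcal E\ge\Phi/128$.

(ii) *Sharpness.* For every even $\ell\ge4$ and every $n\ge2$, there are tasks with $\kappa=1$, orbits of size $n$ and $\mathcal H_{\rm one}/\Delta^2\asymp\ell^2$ that have the following property. For every $\sigma$, the infimum of $\mathcal E$ over compatible weights without internal edges is at most $5\Phi+\mathcal E_{\rm ind}/n$.

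Training one model per orbit has risk $\mathcal E_{\rm ind}/n$ when the orbits have size $n$. The floor $\Phi$ does not depend on $n$.

### 3.4 General dynamics

Now let the weights $C_{ij}(t)\ge0$ be deterministic, measurable and locally bounded in time, and possibly asymmetric. Call them *balanced* if $\sum_jC_{ij}(t)=\sum_jC_{ji}(t)$ for all $i$ and $t$. This is the continuous-time form of doubly stochastic mixing. In this subsection, $\mathcal E_{\rm cl}$, $\mathcal H_{\rm one}$ and $R$ are computed with $Q_i=I$.

**Theorem 4 (Changing graphs and nonconvex losses).** Suppose that

$$dw_i=\Big[g_i(t)+\sum_jC_{ij}(t)(w_j-w_i)\Big]dt+\sigma\,dB_i,$$

where the weights are balanced, $w(0)$ is square integrable, and $g$ is progressively measurable with $\|g(t)\|\le\|w(t)-w^\star\|$. For any $t_0\ge0$, let

$$\bar{\mathcal E}=\frac12\int_{t_0}^{t_0+2}\frac{\mathbb E\|w(t)-w^\star\|^2}{2N}\,dt .$$

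Then $\mathcal E_{\rm cl}/\bar{\mathcal E}\lesssim\max\{1,R^{1/3}\}$.

The hypothesis covers gradient descent on any losses with $1$-Lipschitz gradients that vanish at the tasks. The error is then measured by squared distance to the tasks. No stationarity is needed, and the agents may even start at their optima.

**Theorem 5 (Two ways past the law).** Let $Q_i=I$.

(i) *Unbalanced weights.* For all large $d$, there is a system (1) with fixed asymmetric nonnegative weights and $N=d^2+2d$ for which $R\le6$ and $G\ge d/4$.

(ii) *Iterate averaging.* Let $C$ be symmetric. Let $\mathcal E^T$ and $\mathcal E^T_{\rm cl}$ be the decentralized and best clustered risks when each stationary trajectory is replaced by its average over a time interval of length $T\ge1$. Then
$$\mathcal E^T_{\rm cl}/\mathcal E^T\lesssim\max\big\{1,(\mathcal H_{\rm one}/\mathcal E^T_{\rm cl})^{1/2}\big\}.$$
For every $T\ge1$, this order is attained with $\mathcal H_{\rm one}/\mathcal E^T_{\rm cl}$ arbitrarily large.

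## 4 Development of theory

This section states four lemmas and explains how they produce the exponent.

### 4.1 Bias controls disagreement

Define the resolvent and the disagreement of the stationary means by

$$M_\tau=(I_N+\tau L)^{-1},\qquad \mathcal D=\frac{\langle x,Lx\rangle}{2N}=\frac1{2N}\sum_{i<j}C_{ij}\|x_i-x_j\|^2 .$$

**Lemma 1 (Disagreement and variance).** In system (1),

$$0\le\mathcal D\le\sqrt{\mathcal H_{\rm one}\mathcal B}-\mathcal B,\qquad \mathcal V\ge\frac{\mathcal E_{\rm ind}}{N}\operatorname{tr}M_1 .$$

In particular, $\mathcal B\le\mathcal H_{\rm one}$.

### 4.2 From a graph to a partition

Let $\Pi_{\mathcal P}$ be the orthogonal projection of $\mathbb R^N$ that averages over each part of $\mathcal P$. Its trace is $|\mathcal P|$.

**Lemma 2 (Forest representation; Pilavcı et al., 2021).** For every $\tau>0$, there is a random partition $\mathcal P_\tau$ with $\mathbb E\,\Pi_{\mathcal P_\tau}=M_\tau$.

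Changing graphs do not produce a resolvent. For them we use a cruder rounding that applies to any stochastic matrix.

**Lemma 3 (Greedy rounding).** For every row-stochastic matrix $P$ and every $f>0$, some partition $\mathcal P$ satisfies

$$\|w^\star-\Pi_{\mathcal P}w^\star\|^2+f|\mathcal P|\le32\Big(\sum_{i,j}P_{ij}\|w_i^\star-w_j^\star\|^2+f\|P\|_{\rm F}^2\Big).$$

### 4.3 The blown-up torus

**Definition 2 (Blown-up torus).** Fix integers $\ell\ge3$ and $n\ge1$, and reals $\kappa\ge1$ and $c>0$. Place $n$ agents at each site $a\in\mathbb Z_\ell^3$. Join every two agents at adjacent sites with weight $c/n$. Let $m=\lceil6\kappa\rceil$ and $Q_i=\operatorname{diag}(\kappa I_6,I_{m-6})$. The task at site $a$ has first six coordinates

$$\big(\cos(2\pi a_k/\ell),\ \sin(2\pi a_k/\ell)\big)_{k=1,2,3},$$

and its other coordinates are zero.

This system is exactly compatible with the group that permutes agents within sites. The smallest distance between different tasks is $\Delta=2\sin(\pi/\ell)$.

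**Lemma 4 (Risk on the torus).** The blown-up torus satisfies

$$\mathcal H_{\rm one}=\frac{3\kappa}2,\qquad \mathcal B\le\mathcal H_{\rm one}\frac{c^2\Delta^4}{\kappa^2},\qquad \mathcal V\le\mathcal E_{\rm ind}\Big(\frac1N+\frac2c\Big).$$

### 4.4 From the lemmas to the exponent

The main step is to round a weakened copy of the graph. Multiplying all weights by $\tau\le1$ multiplies the expected number of forest parts by at most $1/\tau$, while the spread of the means within parts is at most $\tau\mathcal D$. This gives

$$\mathcal E_{\rm cl}\le2\mathcal B+2\kappa\tau\mathcal D+\mathcal V/\tau\qquad(0<\tau\le1). \tag{3}$$

By Lemma 1, the best $\tau$ makes the right side of order at most $\mathcal E+\kappa^{1/2}\mathcal H_{\rm one}^{1/4}\mathcal E^{3/4}$. This is the cube-root law. On the torus the bias grows like $c^2$ and the variance falls like $1/c$, and balancing them gives the same exponent.

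## 5 Case study

The reference example of Xu et al. (2026) has scalar tasks $(1,0.4,-0.2,-1)$ on orbits of sizes $(2,3,4,5)$, with $Q_i=\sigma=1$. They report $\mathcal E=0.1802$, against $\mathcal E_{\rm ind}=0.25$ and $\mathcal H_{\rm one}=0.2556$.

By (2), the orbit partition has risk $1/14\approx0.0714$. Merging the first two orbits gives $0.432/28+3/56=0.069$. Hence that system has $G<0.39$.

Now multiply every orbit size by $n$. The orbit partition has risk $1/(14n)$. Theorem 3 applies with $\Delta=0.6$ and $\Lambda=2.5$, so $\Phi=0.144$. Every compatible graph without internal edges therefore has risk above $10^{-3}$, however large $n$ is.

## 6 Conclusion

The advantage found by Xu et al. (2026) can be extended from two benchmarks to all partitions. The largest possible gain has order $(\kappa^2R)^{1/3}$ for $R\ge\kappa$, and exactly compatible systems reach it. Changing the graph over time does not improve the exponent of $R$, whereas iterate averaging and unbalanced weights do. The constants in Theorems 1(i) and 2 do not match, and the optimal constant remains open. All results concern the continuous-time model with additive noise.

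## References

- S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
- L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 2018.
- M. Bădoiu, A. Czumaj, P. Indyk and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.
- B. Bamieh, M. Jovanović, P. Mitra and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 2012.
- P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control*, 1997.
- J. Chen, C. Richard and A. H. Sayed. Diffusion LMS over multitask networks. *IEEE Transactions on Signal Processing*, 2015.
- M. Even, L. Massoulié and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.
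- A. Ghosh, J. Chung, D. Yin and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
- A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.
- R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.
- R. Nassif, S. Vlaski, C. Richard and A. H. Sayed. Learning over multitask graphs, Part II: performance analysis. *IEEE Open Journal of Signal Processing*, 2020.
- Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Transactions on Signal and Information Processing over Networks*, 2021.
- W. Wang, J. Wang, M. Kolar and N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.
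- V. Xu, L. Wang, C. Leng and F. He. Data-topology compatibility enables personalization in decentralized learning. arXiv:2610.15126, 2026.

## A Proofs

We repeatedly use the identity

$$\min_v\sum_{i\in S}\|v-w_i^\star\|^2=\frac1{2|S|}\sum_{i,j\in S}\|w_i^\star-w_j^\star\|^2. \tag{4}$$

### A.1 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $u$ stack $N$ copies of the best shared parameter. Since $Lu=0$ and $Lx=\mathsf Q(w^\star-x)$,

$$2N\mathcal D=\langle x-u,\mathsf Q(w^\star-x)\rangle=\langle w^\star-u,\mathsf Q(w^\star-x)\rangle-2N\mathcal B .$$

Cauchy–Schwarz in the $\mathsf Q$-inner product gives the first claim.

For the second, put $\mathsf L=L\otimes I_m$. We have $\mathsf L\succeq0$ and $(\mathsf Q+\mathsf L)^{-1}\preceq(I+\mathsf L)^{-1}$. Hence

$$\operatorname{tr}[\mathsf Q(\mathsf Q+\mathsf L)^{-1}]=Nm-\operatorname{tr}[\mathsf L(\mathsf Q+\mathsf L)^{-1}]\ge Nm-\operatorname{tr}[\mathsf L(I+\mathsf L)^{-1}]=m\operatorname{tr}M_1 .\qquad\square$$

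*Proof of Lemma 2.* Draw a spanning forest with one marked root in each tree, with probability proportional to the product of $\tau C_{ij}$ over its edges. The matrix-forest theorem (Chebotarev and Shamis, 1997) states that $(M_\tau)_{ij}$ is the probability that $j$ is the root of the tree containing $i$.

Let $\mathcal P_\tau$ be the partition into trees. The weight does not depend on the roots, so given the unrooted forest, each root is uniform in its tree. The conditional probability of the event above is therefore $(\Pi_{\mathcal P_\tau})_{ij}$. $\square$

*Proof of Lemma 3.* Let $S_i(\rho)=\{j:\|w_j^\star-w_i^\star\|\le\rho\}$, and let $\rho_i$ be the least $\rho>0$ with $\rho^2|S_i(\rho)|\ge f$. Put

$$\delta_i^2=\sum_jP_{ij}\|w_i^\star-w_j^\star\|^2+f\sum_jP_{ij}^2 .$$

By Markov's inequality, row $i$ of $P$ gives mass at least $1/2$ to $S_i(2\delta_i)$. Cauchy–Schwarz then gives $|S_i(2\delta_i)|\sum_jP_{ij}^2\ge1/4$. Thus $4\delta_i^2|S_i(2\delta_i)|\ge f$, and so $\rho_i\le2\delta_i$.

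Scan the agents in nondecreasing order of $\rho_i$. Make $i$ a center unless $S_i(2\rho_i)$ already contains a center. Assign each agent to a nearest center. The total squared distance to the centers is at most $4\sum_i\rho_i^2$, and replacing centers by part means can only lower it.

It remains to count the centers. The sets $S_i(\rho_i)$ of different centers are disjoint, since a later center $i$ is at distance more than $2\rho_i\ge\rho_i+\rho_z$ from an earlier center $z$. Let $i$ be a center, and let $j\in S_i(\rho_i)$ have $\rho_j<\rho_i$. Some center $z$ chosen before $i$ lies in $S_j(2\rho_j)$, so

$$2\rho_i<\|w_i^\star-w_z^\star\|\le\rho_i+2\rho_j .$$

Hence every $j\in S_i(\rho_i)$ has $\rho_j\ge\rho_i/2$, and $f\le4\sum_{j\in S_i(\rho_i)}\rho_j^2$. Summing over centers gives $f|\mathcal P|\le4\sum_j\rho_j^2$. The total cost is at most $8\sum_i\rho_i^2\le32\sum_i\delta_i^2$. $\square$

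*Proof of Lemma 4.* The tasks average to zero and have squared norm $3$, so $\mathcal H_{\rm one}=3\kappa/2$.

On vectors that are constant on sites, $L$ has eigenvalues $c\lambda(z)$, where

$$\lambda(z)=4\sum_{k=1}^3\sin^2(\pi z_k/\ell),\qquad z\in\mathbb Z^3\cap(-\ell/2,\ell/2]^3 .$$

On vectors that sum to zero at every site, $L$ acts as $6c$. In particular $Lw^\star=c\Delta^2w^\star$, so $x=\kappa w^\star/(\kappa+c\Delta^2)$. This gives the bound on $\mathcal B$.

At most $26k^2$ points have $\|z\|_\infty=k\ge1$, and each has $\lambda(z)\ge16k^2/\ell^2$. Summing over $k\le\ell/2$ gives $\sum_{z\ne0}1/\lambda(z)\le\ell^3$. The reciprocals of all nonzero eigenvalues of $L$ therefore sum to at most $N/c$.

A coordinate with curvature $q$ thus contributes at most $1+qN/c$ to the trace in $\mathcal V$. Since $\operatorname{tr}Q_i\le2m$, the whole trace is at most $m+2mN/c$. $\square$

### A.2 Proof of Theorem 1

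**Part (i): Multiplicative gain.** Fix $\tau\in(0,1]$ and write $\Pi=\Pi_{\mathcal P_\tau}$. For $\lambda\ge0$ we have $\frac{\tau\lambda}{1+\tau\lambda}\le\tau\lambda$ and $\frac1{1+\tau\lambda}\le\frac1{\tau(1+\lambda)}$. Lemma 2 therefore gives

$$\mathbb E\|x-\Pi x\|^2=\langle x,(I-M_\tau)x\rangle\le2N\tau\mathcal D,\qquad \mathbb E|\mathcal P_\tau|=\operatorname{tr}M_\tau\le\frac{\operatorname{tr}M_1}{\tau}.$$

In (2), take $v$ to be the average of $x_i$ over the part. We have

$$\|\Pi x-w^\star\|_{\mathsf Q}^2\le2\|x-w^\star\|_{\mathsf Q}^2+2\kappa\|x-\Pi x\|^2 .$$

Taking expectations and using the variance bound in Lemma 1 proves (3).

If $2\kappa\mathcal D\le\mathcal V$, then $\tau=1$ gives $G\le2$. Otherwise take $\tau=\sqrt{\mathcal V/(2\kappa\mathcal D)}$. By Lemma 1, both $\mathcal B$ and $\mathcal D$ are at most $\sqrt{\mathcal H_{\rm one}\mathcal B}$. Hence

$$\mathcal E_{\rm cl}\le2\mathcal B+\sqrt{8\kappa\mathcal D\mathcal V}\le\sqrt\kappa\,(\mathcal H_{\rm one}\mathcal B)^{1/4}\big(2\sqrt{\mathcal B}+\sqrt{8\mathcal V}\big)\le\sqrt{12\kappa}\;\mathcal H_{\rm one}^{1/4}\mathcal E^{3/4},$$

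where the last step uses Cauchy–Schwarz and $\mathcal B\le\mathcal E$. Taking fourth powers gives $G^3\le144\kappa^2R$, and $144<6^3$.

For a symmetric coupling operator with $I/\kappa_H\preceq H\preceq I$, the drift contains $L\otimes H$ in place of $L\otimes I_m$. The variance bound in Lemma 1 still holds, because $L\otimes H\preceq L\otimes I_m$. The first bound becomes $\mathcal D\le\kappa_H(\sqrt{\mathcal H_{\rm one}\mathcal B}-\mathcal B)$. The last display then holds with $\kappa\kappa_H$ in place of $\kappa$ in its final two expressions.

**Part (ii): Additive gain.** If $\kappa=1$, then $x=M_1w^\star$, $(I-M_1)w^\star=Lx$ and $\mathcal V=\mathcal E_{\rm ind}\operatorname{tr}M_1/N$. By Lemma 2,

$$\mathcal E_{\rm cl}\le\mathbb E\,\mathcal E(\mathcal P_1)=\frac{\langle w^\star,(I-M_1)w^\star\rangle}{2N}+\mathcal V=\mathcal B+\mathcal D+\mathcal V .$$

Lemma 1 gives $\mathcal D\le\sqrt{\mathcal H_{\rm one}\mathcal B}-\mathcal B\le\mathcal H_{\rm one}/4$.

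For equality, take $w_i^\star=e_i\in\mathbb R^N$ and $\mathcal E_{\rm ind}=1/2$. By (4), every partition has risk $1/2$, and $\mathcal H_{\rm one}=(N-1)/(2N)$. With $C_{ij}=1/N$ for $i\ne j$, all nonzero eigenvalues of $L$ equal $1$. Hence $\mathcal B=\mathcal H_{\rm one}/4$ and $\mathcal V=1/2-\mathcal H_{\rm one}/2$. $\square$

### A.3 Proof of Theorem 2

Take the blown-up torus with $n=2$, and choose $\sigma$ so that $\mathcal E_{\rm ind}=\kappa\Delta^2/2$. Each agent shares its task with exactly one other agent. By (4), a part of size $s$ contributes at least

$$\frac\kappa4(s-2)\Delta^2+\mathcal E_{\rm ind}=\frac{\kappa\Delta^2s}{4}$$

to $N\mathcal E(\mathcal P)$. The orbit partition attains this bound. Hence $\mathcal E_{\rm cl}=\kappa\Delta^2/4$ and $R=6/\Delta^2$. Since $4/\ell\le\Delta\le2\pi/\ell$, we have $\ell^2/7\le R\le\ell^2$.

Put $\gamma=(\kappa^2R)^{1/3}$ and $c=\gamma/3$. The assumption $\kappa\le\ell^2$ gives $\gamma\le\ell^2$. By Lemma 4,

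$$\frac1G\le\frac{36c^2}{\kappa^2R}+\frac1{\ell^3}+\frac4c\le\frac4\gamma+\frac1\gamma+\frac{12}\gamma=\frac{17}\gamma .\qquad\square$$

### A.4 Proof of Theorem 3

**Part (i): Lower bound.** We may assume $\mathcal B\le\Delta^2/(128\Lambda)$, since otherwise the claim holds. Call an orbit *displaced* if its stationary mean is more than $\Delta/4$ from its task. At most $32N\mathcal B/\Delta^2$ agents lie in displaced orbits.

Call an orbit *isolated* if its mean is at least $\Delta/4$ from the mean of every other orbit. The means of undisplaced orbits are at least $\Delta/2$ apart. So each displaced mean is at distance less than $\Delta/4$ from at most one undisplaced mean. The number of agents outside isolated orbits is therefore at most

$$(1+\Lambda)\,32N\mathcal B/\Delta^2\le N/2 .$$

Let $J$ be the set of agents in isolated orbits, so that $|J|\ge N/2$. Every edge at an agent of $J$ leaves its orbit. Hence

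$$\frac{\Delta^2}{16}\sum_{i\in J}c_i\le\sum_{i,j}C_{ij}\|x_i-x_j\|^2=4N\mathcal D .$$

The average of $c_i$ over $J$ is thus at most $128\mathcal D/\Delta^2$. A positive definite matrix $A$ has $(A^{-1})_{ii}\ge1/A_{ii}$, so $(M_1)_{ii}\ge1/(1+c_i)$. Lemma 1 and Jensen's inequality give

$$\mathcal V\ge\frac{\mathcal E_{\rm ind}}{2(1+128\mathcal D/\Delta^2)} .$$

If $128\mathcal D\le\Delta^2$, then $\mathcal E\ge\mathcal E_{\rm ind}/4$. Otherwise

$$\frac{\Delta^2\mathcal E_{\rm ind}}{512}\le\mathcal D\mathcal V\le\mathcal H_{\rm one}^{1/2}\mathcal E^{3/2},$$

which gives $\mathcal E\ge\Phi/64$.

**Part (ii): Sharpness.** Use the tasks of Definition 2 with $\kappa=1$. Then $\Lambda=1$ and $\mathcal H_{\rm one}=3/2$. Three compatible choices of weights match the three terms of $\Phi$.

1. Pair the sites along a perfect matching of the torus, which exists because $\ell$ is even. Join paired sites by complete bipartite graphs with a common weight tending to infinity. Then $M_1$ tends to the projection that averages over pairs, and the risk tends to $\Delta^2/8+\mathcal E_{\rm ind}/(2n)$.
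2. The choice $C=0$ has risk $\mathcal E_{\rm ind}$.
3. By Lemma 4, the torus weights with $c=(\mathcal E_{\rm ind}/\Delta^4)^{1/3}$ have risk at most $\frac72(\Delta^2\mathcal E_{\rm ind})^{2/3}+\mathcal E_{\rm ind}/N$.

Since $\frac72(3/2)^{1/3}<5$, the claim follows. $\square$

### A.5 Proof of Theorem 4

Shift time so that $t_0=0$. Translate the parameters so that $\sum_iw_i^\star=0$, which gives $\|w^\star\|^2=2N\mathcal H_{\rm one}$. Put

$$a(u)=\big(\mathbb E\|w(u)-w^\star\|^2\big)^{1/2},\qquad e(u)=\mathbb Ew(u)-w^\star,\qquad \alpha^2=\int_0^2a(u)^2du=4N\bar{\mathcal E}.$$

These quantities are finite because the drift grows at most linearly.

Let $P_{v,u}$ solve $\partial_vP_{v,u}=-L(v)P_{v,u}$ with $P_{u,u}=I$. The weights are nonnegative and balanced, so $P_{v,u}$ is doubly stochastic and has operator norm at most $1$. Fix an integer $k\ge1$ and let $\tau=1/k$. For a time $s$, write $P=P_{s+\tau,s}$. Variation of constants gives

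$$w(s+\tau)=Pw(s)+\int_s^{s+\tau}P_{s+\tau,u}\,g(u)\,du+Z,\qquad Z=\sigma\int_s^{s+\tau}P_{s+\tau,u}\,dB(u). \tag{5}$$

We average over $s=s_0+j\tau$, where $s_0$ is uniform on $[0,1]$ and $j$ is independent and uniform on $\{0,\dots,k-1\}$. Denote this average by $\operatorname{Av}$. For $0\le u\le\tau$, the time $s+u$ has density at most $1$ on $[0,2]$. Hence $\operatorname{Av}\,a(s+u)^2\le\alpha^2$.

**The noise term.** Subtract expectations in (5). The triangle inequality in $L^2$ gives

$$(\mathbb E\|Z\|^2)^{1/2}\le a(s+\tau)+a(s)+\int_s^{s+\tau}a(u)\,du ,$$

so $\operatorname{Av}\,\mathbb E\|Z\|^2\le9\alpha^2$. Since $P=P_{s+\tau,u}P_{u,s}$, we have $\|P\|_{\rm F}\le\|P_{s+\tau,u}\|_{\rm F}$. Itô's isometry now gives

$$m\sigma^2\tau\operatorname{Av}\|P\|_{\rm F}^2\le9\alpha^2. \tag{6}$$

**The distance term.** Because $P$ is doubly stochastic,

$$A:=\langle w^\star,(I-P)w^\star\rangle=\frac12\sum_{i,j}P_{ij}\|w_i^\star-w_j^\star\|^2,\qquad \|P^\top w^\star-w^\star\|^2\le2A .$$

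Take expectations in (5), and then the inner product with $w^\star$. This gives

$$A\le\langle P^\top w^\star-w^\star,e(s)\rangle+\langle w^\star,e(s)-e(s+\tau)\rangle+\|w^\star\|\int_s^{s+\tau}a(u)\,du .$$

The first term is at most $A/2+a(s)^2$. The average of the second over $j$ telescopes to $\tau\langle w^\star,e(s_0)-e(s_0+1)\rangle$, whose average over $s_0$ is at most $2\tau\alpha\|w^\star\|$. The third term averages to at most $\tau\alpha\|w^\star\|$. Therefore

$$\operatorname{Av}A\le2\alpha^2+6\tau\alpha\|w^\star\|. \tag{7}$$

**Rounding.** Apply Lemma 3 with $f=m\sigma^2/2$. For every $s$, it gives $2N\mathcal E_{\rm cl}\le32(2A+f\|P\|_{\rm F}^2)$. Averaging and using (6) and (7), we obtain

$$\mathcal E_{\rm cl}\le32\Big(8\bar{\mathcal E}+\frac{17}{k}\sqrt{\mathcal H_{\rm one}\bar{\mathcal E}}+9k\bar{\mathcal E}\Big).$$

By (6), $\bar{\mathcal E}>0$. The choice $k=1+\lfloor(\mathcal H_{\rm one}/\bar{\mathcal E})^{1/4}\rfloor$ gives

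$$\mathcal E_{\rm cl}\le832\big(\bar{\mathcal E}+\mathcal H_{\rm one}^{1/4}\bar{\mathcal E}^{3/4}\big).$$

If the first term is the larger, then $\mathcal E_{\rm cl}/\bar{\mathcal E}\lesssim1$. Otherwise $(\mathcal E_{\rm cl}/\bar{\mathcal E})^3\lesssim R$. $\square$

### A.6 Proof of Theorem 5

**Part (i): Unbalanced weights.** For large $d$, there are $d^2$ vectors in $\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $d^4e^{-d/8}$.

For each chosen vector $a$, create a *follower* with task $a/\sqrt d$. Also create $2d$ *leaders* with tasks $\pm\sqrt d\,e_j$. Leaders listen to nobody. Follower $a$ gives weight $1$ to each of the $d$ leaders with tasks $a_j\sqrt d\,e_j$. Choose $\sigma$ so that $\mathcal E_{\rm ind}=1/4$.

All tasks are at distance at least $1$ from each other. By (4), a part of size $s$ contributes at least $(s-1)/4+1/4$ to $N\mathcal E(\mathcal P)$. Hence $\mathcal E_{\rm cl}=1/4$. The shared parameter $0$ shows that $\mathcal H_{\rm one}\le3/2$, so $R\le6$.

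The tasks of a follower's leaders average exactly to its own task. Its error $z$ therefore satisfies

$$dz=[-(1+d)z+Y]\,dt+\sigma\,dB,$$

where $Y$ is the sum of $d$ independent centered leader errors and is independent of $B$. At stationarity $\mathbb E\|Y\|^2=dm\sigma^2/2$. Variation of constants gives

$$\mathbb E\|z\|^2\le\frac{dm\sigma^2}{2(1+d)^2}+\frac{m\sigma^2}{2(1+d)}\le\frac{m\sigma^2}{d}.$$

Each follower thus has risk at most $2\mathcal E_{\rm ind}/d$. The leaders have risk $\mathcal E_{\rm ind}$ and form a fraction at most $2/d$ of the agents. Hence $\mathcal E\le1/d$ and $G\ge d/4$.

**Part (ii): Iterate averaging.** The time average of a stationary scalar Ornstein–Uhlenbeck process with rate $\mu\ge1$ and noise $\sigma$ has variance

$$\frac{\sigma^2}{\mu^2T}\Big(1-\frac{1-e^{-\mu T}}{\mu T}\Big).$$

For $T\ge1$ the bracket lies in $[1/e,1]$. With $f=m\sigma^2/T$, it follows that

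$$\mathcal E^T\asymp\mathcal B+\frac{f\|M_1\|_{\rm F}^2}{2N},\qquad \mathcal E^T_{\rm cl}\asymp\min_{\mathcal P}\frac{\|w^\star-\Pi_{\mathcal P}w^\star\|^2+f|\mathcal P|}{2N}.$$

For $\tau\in(0,1]$, apply Lemma 3 to $P=M_\tau$, which is doubly stochastic by Lemma 2. We have $\|M_\tau\|_{\rm F}\le\|M_1\|_{\rm F}/\tau$. Also, taking $y=x$ below,

$$\frac12\sum_{i,j}P_{ij}\|w_i^\star-w_j^\star\|^2=\langle w^\star,(I-M_\tau)w^\star\rangle=\min_y\big\{\|w^\star-y\|^2+\tau\langle y,Ly\rangle\big\}\le2N(\mathcal B+\tau\mathcal D).$$

By Lemma 1, $\mathcal E^T_{\rm cl}\lesssim\mathcal E^T/\tau^2+\tau\sqrt{\mathcal H_{\rm one}\mathcal E^T}$. The choice $\tau=\min\{1,(\mathcal E^T/\mathcal H_{\rm one})^{1/6}\}$ gives

$$\mathcal E^T_{\rm cl}\lesssim\mathcal E^T+\mathcal H_{\rm one}^{1/3}(\mathcal E^T)^{2/3},$$

which is the stated bound.

For sharpness, repeat Definition 2 on $\mathbb Z_\ell^5$ with $n=\kappa=1$ and $m=10$. Choose $\sigma$ so that $f=\Delta^2/2$. Then $\mathcal H_{\rm one}=5/2$, and (4) gives $\mathcal E_{\rm cl}^T\asymp\Delta^2$.

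Now $O(k^4)$ frequencies have $\|z\|_\infty=k$, and each has $\lambda(z)\ge16k^2/\ell^2$. Hence $\sum_{z\ne0}\lambda(z)^{-2}\lesssim\ell^5=N$. The computation in Lemma 4 then gives

$$\mathcal E^T\lesssim c^2\Delta^4+\Delta^2(\ell^{-5}+c^{-2}).$$

With $c^2=1/\Delta$, this is $O(\Delta^3)$. The gain is therefore of order $1/\Delta\asymp(\mathcal H_{\rm one}/\mathcal E^T_{\rm cl})^{1/2}$, and it is unbounded as $\ell\to\infty$. $\square$
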